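# CODA: Provable Sparse Coding Before the Dictionary Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

In dictionary learning one observes $p$ samples, each combining about $k$ columns of an unknown $n\times m$ dictionary. Existing guarantees for the coefficients use at least $m$ samples, the order needed to estimate the dictionary. We show that the coefficients can be recovered *exactly* from polynomially fewer samples, while every estimate of the dictionary is still asymptotically orthogonal to the truth. For a Gaussian dictionary and $\pm1$ coefficients, we determine the sharp sample threshold on both sides of $k=\sqrt n$, outside a polylogarithmic window. It equals $(m/k)\log k$ below, and
$$\frac{2mk}{n}\Big(\sqrt{\log(m^2k/n)}+\sqrt{\log(mk^2/n)}\Big)^2$$
above, up to nearly linear sparsity. Below $\sqrt n$ the threshold is attained by an algorithm, CODA (COefficients Decoded before Atoms). It works for every incoherent dictionary, needs no initialization, tolerates noise, and runs in polynomial time when $k\le m^{1/2-\varepsilon}$. It also recovers the signed support of real-valued coefficients.

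## 1 Introduction

Dictionary learning, or sparse coding (Olshausen and Field, 1997), models samples $y_1,\dots,y_p\in\mathbb R^n$ as
$$y_j=Ax_j,\qquad\text{or}\qquad Y=AX. \tag{1}$$
Both the dictionary $A\in\mathbb R^{n\times m}$, whose columns are called atoms, and the sparse coefficients $X\in\mathbb R^{m\times p}$ are unknown.

Most theory concerns $A$. Rambhatla, Li and Haupt (2019) pointed out that clustering and classification need $X$. Their algorithm, NOODL, recovers both factors from a warm start with $\tilde O(mk^2)$ samples per iteration. They argue that dictionary error obstructs even support recovery, and they interpret their theorem as saying that the two factors must improve together.

One of their experiments suggests otherwise. The coefficients are recovered once the batch size reaches $0.75m$, whereas the dictionary needs $m$. That experiment uses a warm start and many batches, but it raises a basic question. *How many samples are needed if only the coefficients are wanted?*

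We show that the answer is $m\cdot\max(1/k,\,k/n)$ up to logarithmic factors, and we find the leading constants. For $m=2n$ and $k\approx\sqrt n$, about $\sqrt n$ samples suffice.

### 1.1 Summary of Our Contributions

- **Sharp thresholds for the coefficients.** We prove matching upper and lower bounds below and above $k=\sqrt n$ (Theorem 1). The estimator above $\sqrt n$ takes exponential time.
- **Separation of the factors.** At these thresholds the dictionary cannot be estimated, even by an estimator that is given $X$.
- **Efficient recovery.** CODA attains the first threshold for every incoherent dictionary (Theorem 2). Its sample size is smaller than NOODL's by a factor of about $k^3$.
- **Online coding.** After one batch, a Hebbian layer with a single hard threshold recovers the signed support of new samples (Corollary 1).

### 1.2 Related Works

Provable dictionary learning includes the work of Spielman et al. (2012) for square dictionaries and of Arora et al. (2014, 2015) and Agarwal et al. (2013) for overcomplete ones. Novikov and White (2023) recover supports and signs at almost linear sparsity. Sakata and Kabashima (2013) use the replica method to predict a threshold of order $m$ for the dictionary. Chen et al. (2022) recover a sparse Boolean matrix from its Gram matrix. None of these guarantees applies when $p=o(m)$; see Table 1.

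**Table 1: Guarantees for the coefficients when the dictionary is unknown.** The coefficient models differ, and several earlier ones allow dependent supports.

| Method | Sparsity | Samples | Remark |
|---|---|---|---|
| Agarwal et al. (2013) | $O(\min(n^{1/5},m^{1/6}))$ | $\tilde O(m)$ | $\pm1$ values |
| Arora et al. (2014) | $\tilde O(\min(\sqrt n/\mu,m^{2/5}))$ | $\tilde O(m^2/k^2)$ | supports |
| NOODL | $O(\sqrt n/(\mu\log n))$ | $\tilde O(mk^2)$ | warm start, exact real values |
| Theorem 2 | $O(\sqrt n/(\mu\log n))$ | $(1+\varepsilon)(m/k)\log k$ | sharp for $\pm1$ values |
| Theorem 1 | $\tilde\Omega(\sqrt n)$ to $n/\mathrm{polylog}\,n$ | $\Theta((mk/n)\log n)$ | sharp, exponential time |

Several ideas come from earlier work. The graph of large inner products is due to Arora et al. (2014) and Agarwal et al. (2013), and the former also find supports before atoms. Nikoletseas et al. (2012) showed that large cliques of a random intersection graph come from a single label, when there are fewer labels than vertices. Our lower bound below $\sqrt n$ uses the triangle–claw ambiguity of line graphs (Whitney, 1932).

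Above $\sqrt n$ we start from the scan statistic of sparse PCA (Berthet and Rigollet, 2013), which is also the Hopfield energy that Camilli and Mézard (2023) use for matrix factorization. Rough recovery followed by local correction is standard for hidden communities, as are thresholds of the form $(\sqrt a+\sqrt b)^2$ (Hajek et al., 2017). Our problem has $m\gg p$ overlapping communities, whose interference must be removed to reach the sharp constant. Finally, Ndaoud (2022) showed that the labels of a two-component Gaussian mixture can be recoverable when its centers are not.

**Notation.** We write $|v|$ for the number of nonzero entries of a vector, $\|M\|$ for the spectral norm, and $M^\circ$ for $M$ with its diagonal set to zero. Limits are as $n\to\infty$. "With high probability" (w.h.p.) means $1-o(1)$, and "with overwhelming probability" (w.o.p.) means $1-n^{-\omega(1)}$.

## 2 Algorithm

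Call sample $j$ a *user* of atom $i$ if $X_{ij}\ne0$. CODA finds the users of each atom from inner products between samples. Its inputs include a lower bound $c_-$ on the nonzero magnitudes and the noise energy $\nu$ per sample. Set
$$r=\Big\lceil\frac{12\log m}{\log(m/k^2)}\Big\rceil,\qquad R=100r.$$

**Algorithm 1: CODA.**

1. **Connect.** Form $G=Y^\top Y-\nu I$. Join $j\ne j'$ if $|G_{jj'}|\ge c_-^2/2$.
2. **Group.** A *seed* is a set of $R$ samples, each joined to all but at most $r$ of the others. For each seed, list the set $V$ of samples joined to at least $R/2$ of its members. Discard duplicates.
3. **Estimate.** For each listed $V$, fix $j_0\in V$ and output a row supported on $V$. The magnitude of entry $j$ is the median of $|G_{jl}G_{jl'}/G_{ll'}|^{1/2}$ over distinct $l,l'\in V\setminus\{j\}$, with undefined ratios set to zero. Its sign is the majority sign of $G_{jl}G_{j_0l}$ over $l\in V\setminus\{j,j_0\}$.
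4. **Complete** (for $\pm1$ coefficients).
   - Round these rows and $G$ to integers, and subtract the outer products of the rows from $G$.
   - In the graph of remaining nonzero off-diagonal entries, take each edge together with the common neighbors of its endpoints. Output one row for each distinct such set, with signs read from the residual, and subtract its outer product.
   - Output $e_j^\top$ as many times as the remaining $j$-th diagonal entry indicates. Pad with zero rows.

Steps 2 and 3 find the atoms with at least $R$ users. Step 4 finds the rest.

## 3 Main Result

**Definition 1 (Exact recovery).** An estimate recovers $X$ *exactly* if it equals $X$ after permuting its rows and changing their signs. Other guarantees are understood up to the same symmetry.

We use the following assumptions.

- **A.1** $n\le m\le n^{O(1)}$, and $k\ge n^\gamma$ for a constant $\gamma>0$.
- **A.2** The entries of $X$ are i.i.d., symmetric, and nonzero with probability $\theta=k/m$. Nonzero magnitudes lie in a fixed interval $[c_-,c_+]\subset(0,\infty)$. The coefficients are called $\pm1$ if $c_-=c_+=1$.
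- **A.3** (Incoherent dictionary.) $A$ is fixed, and every entry of $A^\top A-I$ has magnitude at most $\mu/\sqrt n$, with $\mu\ge1$. Independent $N(0,\nu/n)$ noise may be added to the entries of $Y$. The quantity $\eta=(\mu k+\nu)\log n/\sqrt n$ is below a sufficiently small constant.
- **A.4** (Gaussian dictionary.) $A$ has i.i.d. $N(0,1/n)$ entries, independent of $X$, and there is no noise.

**Theorem 1 (Main Result).** *Suppose A.1, A.2 and A.4 hold with $\pm1$ coefficients. Define*
$$p_*=\begin{cases}\dfrac mk\log k,& k\le \dfrac{\sqrt n}{\log^2n},\\[3mm] \dfrac{2mk}{n}\Big(\sqrt{\log\tfrac{m^2k}{n}}+\sqrt{\log\tfrac{mk^2}{n}}\Big)^2,& \sqrt n\log^{10}n\le k\le \dfrac n{\log^{10}n},\end{cases}$$
*and let $p=\lfloor\alpha p_*\rfloor$ for a constant $\alpha>0$.*

*(a) If $\alpha>1$, some estimator recovers $X$ exactly from $Y$ w.h.p.*

*(b) If $\alpha<1$, every estimator recovers $X$ exactly with probability $o(1)$.*

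*(c) For every $\alpha$, any unit vectors $\hat a_1,\dots,\hat a_m$ computed from $Y$ and $X$ satisfy*
$$\mathbf E\,\frac1m\sum_{i=1}^m\max_l\langle\hat a_l,A_i\rangle^2\le\frac{2p}m+O\Big(\frac{\log n}n\Big)=o(1).$$

**Theorem 2 (Efficient recovery).** *Suppose A.1–A.3 hold, and fix $\alpha>1$. CODA runs in time $m^{O(r)}$. This is polynomial if $k\le m^{1/2-\varepsilon}$ for a constant $\varepsilon>0$, and is always at most $m^{O(\log n/\log\log n)}$. The following hold w.h.p.*

*(a) For $\pm1$ coefficients and $p=\lfloor\alpha(m/k)\log k\rfloor$, CODA recovers $X$ exactly.*

*(b) For general coefficients and $p=\lfloor\alpha(m/k)\log m\rfloor$, CODA recovers the signed support of $X$ exactly, and every entry to within $O(\eta)$.*

The two thresholds have different causes. Below $\sqrt n$, the data reveal $X^\top X$, and the obstruction is combinatorial. It disappears when the rarely used atoms stop forming cycles. This happens before the coupon-collector bound $(m/k)\log m$, while many atoms have not yet appeared.

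Above $\sqrt n$, the obstruction is statistical. Given all other entries, deciding one entry of $X$ is approximately a Gaussian test with signal-to-noise ratio $pn/(mk)$. The two square roots in $p_*$ pay for avoiding false alarms among $pm$ zeros and misses among $pk$ nonzeros.

## 4 Neural Implementation

The first batch requires Algorithm 1. Later samples need only one layer of threshold neurons. From the output $\hat X$, form the Hebbian weights
$$B_i=\sum_j\hat X_{ij}y_j\Big/\sum_j\hat X_{ij}^2 .$$

**Corollary 1.** *In the setting of Theorem 2(b), let $y$ be a new sample with coefficients $x$. Then w.h.p. $\|B^\top y-x\|_\infty=O(\eta)+o(1)$. Hard thresholding $B^\top y$ at $c_-/2$ therefore recovers the signed support of $x$.*

This is the thresholding step of Arora et al. (2015) and NOODL. Their analyses require weights close to the atoms. Here the step succeeds although, for a Gaussian dictionary, the normalized weights are almost orthogonal to the atoms.

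## 5 Future Work

We do not determine the sharp threshold for $\sqrt n/\log^2n<k<\sqrt n\log^{10}n$. Appendix B bounds it there up to polylogarithmic factors. We also do not know a polynomial-time method with $p=o(m)$ for $k\ge n^{1/2+\varepsilon}$, where the problem resembles the hard regime of sparse PCA. Our results are asymptotic, and the exponent in CODA's running time is large. Practical versions, dependent supports, and sharp thresholds for real values remain open.

## 6 Conclusions

Recovering sparse coefficients is statistically easier than learning their dictionary, by a factor of about $\min(k,n/k)$ in sample size. Below $\sqrt n$, this saving is available for every incoherent dictionary without initialization.

## Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $\Lambda$ | $\log n$ |
| $x_j,\ S_j$ | column $j$ of $X$ and its support |
| $\chi_i,\ V_i$ | row $i$ of $X$, as a vector in $\mathbb R^p$, and its support |
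| $d=p\theta$ | expected number of users of an atom |
| $\Sigma,\ W$ | $X^\top X$ and $G-\Sigma$ |
| $Q(v)$ | $v^\top G^\circ v$ |

The letters $c,C$ denote positive constants that may change between lines. Error terms are uniform over the indices and vectors under discussion. Appendix E states the standard inequalities we use.

## Appendix B: Proofs of Theorems 1 and 2

### Overview

Steps I and II prove the upper and lower bounds below $\sqrt n$. Steps III and IV prove them above $\sqrt n$. Step V combines the results. The lemmas are proved in Appendix C.

### Step I: CODA recovers the coefficients

Assume the setting of Theorem 2, and put $q=k^2/m$. Then $q\le\Lambda^{-2}$, $R=o(\Lambda)$, $d\asymp\Lambda$ and $p\le m$. By Chernoff bounds, w.h.p. all $|S_j|\le2k$ and all $|V_i|\le C\Lambda$.

**Lemma 1 (Inner products).** *W.h.p. every entry of $W$ is $O(\eta)$.*

**Lemma 2 (Accidental overlaps).** *W.h.p. the following hold.*

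*(i) For all $i,j$, the block $(S_j\setminus\{i\})\times(V_i\setminus\{j\})$ of $X$ has fewer than $r$ nonzeros.*

*(ii) If at least half the pairs in a set of $R$ samples share an atom, then more than $2r$ of those samples use one common atom.*

**Lemma 3 (Rare atoms).** *In Theorem 2(a), w.h.p. the bipartite graph joining each atom with fewer than $R$ users to its users is a forest.*

**Proof of Theorem 2.** By Lemma 1, samples sharing no atom are not joined, and samples sharing exactly one atom are joined. By Lemma 2(i), a user of atom $i$ is thus joined to all but fewer than $r$ of the other users. A non-user is joined to fewer than $r$ users.

Every $R$-subset of $V_i$ is therefore a seed. Conversely, Lemma 2(ii) shows that a seed has more than $2r$ members in some $V_i$. A member outside $V_i$ would be joined to more than $r$ of them, which is impossible. So the seed lies in $V_i$, and the set it generates is exactly $V_i$. By Lemma 2(i), distinct atoms with at least $R$ users have distinct user sets. Step 2 thus lists each such atom once, and nothing else.

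If two users share only atom $i$, then $G_{jl}=X_{ij}X_{il}+O(\eta)$. Each user has fewer than $r\le|V_i|/100$ exceptional partners. Most terms in each median of Step 3 are therefore $|X_{ij}|+O(\eta)$, and most votes equal $\mathrm{sign}(X_{ij}X_{ij_0})$.

In case (b), $d=(\alpha+o(1))\log m$. For a small enough constant $c$,
$$\Pr[|V_i|\le c\Lambda]\le e^{-d}\big(ed/(c\Lambda)\big)^{c\Lambda}=o(1/m).$$
So w.h.p. every atom has at least $c\Lambda\ge R$ users, which proves (b).

In case (a), rounding gives $\Sigma$ and the listed rows exactly. The residual is the Gram matrix of the rare atoms. By Lemma 3, two samples share at most one rare atom, so no cancellation occurs. Three pairwise adjacent samples share one rare atom, since otherwise there is a cycle. An edge and its common neighbors are therefore exactly the users of one atom. After these atoms are subtracted, the diagonal counts the atoms with one user. This proves (a).

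Enumerating the seeds dominates the running time. ∎

**Proof of Corollary 1.** Apply Lemmas 1 and 2(i) to the $p+1$ samples. They give
$$\sum_j\hat X_{ij}\langle y_j,y\rangle=x_i\sum_j\hat X_{ij}X_{ij}+O(r)+O(\eta|V_i|).$$
Divide by $\sum_j\hat X_{ij}^2\asymp|V_i|\ge c\Lambda$, and use $\hat X_{ij}=X_{ij}+O(\eta)$. ∎

### Step II: The lower bound below $\sqrt n$

**Lemma 4.** *Assume A.1 and A.2 with $\pm1$ coefficients, $k\le\sqrt n\Lambda^{10}$, and $p=\lfloor\alpha(m/k)\log k\rfloor$ with $0<\alpha<1$. Every estimator that is given $\Sigma$ recovers $X$ exactly with probability $o(1)$.*

### Step III: An estimator above $\sqrt n$

In Steps III and IV we assume the second case of Theorem 1. Put
$$s=\frac{nd}{k^2},\quad a=\log(pm),\quad b=\log(pk),\quad L=a-b=\log\frac mk,\quad\sigma=1+\frac nm .$$
For large $n$ we have $k\le p\le m$ and $b\ge\log m\ge L$. Moreover,
$$s=(2\alpha+o(1))(\sqrt a+\sqrt b)^2\asymp\Lambda,\qquad d\ge c\Lambda^{21},\qquad d/k\le C\Lambda^{-9},\qquad\theta\le\Lambda^{-10}. \tag{2}$$

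**Lemma 5 (Regularity).** *W.o.p., for all $i\ne i'$,*
$$|\chi_i|=(1+O(\Lambda^{-9}))d,\qquad|V_i\cap V_{i'}|=O(d\Lambda^{-10}),\qquad\|\Sigma-kI\|\le k\Lambda^{-3},$$
*and all off-diagonal entries of $G$ and $W$ are $O(\sqrt{d\Lambda})$.*

For the rest of Step III, let $\alpha>1$.

**Step III.A: Locate the rows.** Define
$$\mathcal V=\{v\in\{0,\pm1\}^p:\ |v|\le(1+\Lambda^{-1/3})d,\ \ Q(v)\ge(1-\Lambda^{-1/3})d^2\}.$$

**Lemma 6.** *W.h.p. $\mathcal V$ contains every $\pm\chi_i$, and each member of $\mathcal V$ is within Hamming distance $o(d)$ of one of them. Also, for each fixed $\varepsilon>0$, w.h.p.*
$$Q(u)\le\varepsilon d|u|+O(|u|^2)\quad\text{for all }u\in\{0,\pm1,\pm2\}^p\text{ with }|u|\le2d.$$

By Lemma 5, the vectors $\pm\chi_i$ are at mutual distance at least $(1-o(1))d$. Grouping members of $\mathcal V$ within distance $d/2$ therefore gives $m$ pairs of opposite clusters. Keep one from each pair. Relabel the rows of $X$ and change their signs so that cluster $i$ contains $\chi_i$.

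**Step III.B: Correct all but a few entries.** Define
$$\tau=\frac{\sqrt a}{\sqrt a+\sqrt b}\in[0.5,0.6],\qquad T=\frac{XG^\circ}d,\qquad Z=\frac{XW^\circ}d .$$
Put $\tau_{ij}=\tau$ if $X_{ij}=0$, and $\tau_{ij}=1-\tau$ otherwise. Fix $\delta\in(0,1)$ with $\alpha(1-\delta)^2>1+\delta$. Call $(i,j)$ *bad* if $|T_{ij}-X_{ij}|>(1-\delta)\tau_{ij}$.

**Lemma 7.** *There is a constant $r_0$ for which the following hold w.h.p. All entries satisfy $|Z_{ij}|\le(1-\delta)\tau_{ij}$ and $|T_{ij}|\le C$. Each row has fewer than $r_0$ bad entries, and each column has fewer than $r_1=r_0\lceil\sqrt{m/p}\,\rceil$.*

Let $v$ maximize $Q(v)-2\tau d|v|$ in cluster $i$, and put $u=v-\chi_i$. Comparing $v$ with $\chi_i$ gives
$$0\le\sum_{j:u_j\neq0}\big[u_jT_{ij}-\tau(v_j^2-X_{ij}^2)\big]+\frac{Q(u)}{2d}.$$
At an entry that is not bad, the bracket is at most $-\delta\tau$ for an insertion, $-\delta(1-\tau)$ for a deletion, and $-2\tau$ for a sign change. Each bound is at most $-\delta/3$. At a bad entry the bracket is $O(1)$. Lemma 6 with $\varepsilon=\delta/3$, together with $|u|=o(d)$, now gives $|u|=O(1)$.

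By Lemma 5, $(G^\circ v)_j/d=T_{ij}+o(1)$. Let $\tilde X_{ij}$ be the sign of this number if its magnitude is at least $\tau$, and zero otherwise. Then $\tilde X$ differs from $X$ only at bad entries.

**Step III.C: Remove the interference between atoms.**

**Lemma 8.** *W.h.p. the following holds for every $U\in\{0,\pm1,\pm2\}^{m\times p}$ with at most $2r_0$ nonzeros per row and $2r_1$ per column. The matrix $\Delta=U^\top X+X^\top U+U^\top U$ satisfies*
$$\|\Delta^\circ\|_F^2\ge(2-o(1))\,d\,\|U\|_F^2.$$

Our final estimate minimizes
$$\mathcal L(X')=\tfrac14\|(G-X'^\top X')^\circ\|_F^2+(\tau-\tfrac12)d\|X'\|_F^2$$
over the matrices $X'\in\{0,\pm1\}^{m\times p}$ that differ from $\tilde X$ in at most $r_0$ entries per row and $r_1$ per column. The truth is a candidate.

For any candidate, put $U=X'-X$. Lemma 5 gives
$$\langle W^\circ,\Delta\rangle=2d\langle U,Z\rangle+O(\sqrt{d\Lambda})\|U\|_F^2.$$
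Hence, by Lemma 8,
$$\frac{\mathcal L(X')-\mathcal L(X)}d\ge\sum_{U_{ij}\ne0}\Big[\tfrac12U_{ij}^2-U_{ij}Z_{ij}+(\tau-\tfrac12)(X_{ij}'^2-X_{ij}^2)-o(1)\Big].$$
Apart from the $o(1)$ term, Lemma 7 bounds the bracket below by $\delta\tau$ for an insertion, $\delta(1-\tau)$ for a deletion, and $1$ for a sign change. So $X$ is the unique minimizer w.h.p.

### Step IV: The lower bound above $\sqrt n$

**Lemma 9.** *If $\alpha<1$, then w.h.p. some matrix obtained from $X$ by inserting or deleting one nonzero entry has larger posterior probability given $Y$.*

### Step V: Combine the results

**Proof of Theorem 1.** (a) A Gaussian dictionary satisfies the incoherence bound with $\mu=O(\sqrt\Lambda)$ w.h.p. In the first case this gives $\eta=o(1)$, so Theorem 2(a) applies. The second case is Step III.

(b) Given $X$, the rows of $Y$ are i.i.d. $N(0,\Sigma/n)$. So $Y$ can be simulated from $\Sigma$, and Lemma 4 settles the first case.

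In the second case, the optimal estimator picks the most probable class of matrices modulo signed row permutations. The posterior is constant on each class. By Lemma 5, both $X$ and the matrix of Lemma 9 have nonzero rows that are distinct up to sign. Their classes thus both have size $2^mm!$. The classes differ because the numbers of nonzeros differ. So the optimal estimator fails w.h.p.

(c) Let $P$ project onto the column span of $X$. Given $X$, the matrix $A(I-P)$ is independent of $AP$, and hence of $Y$. We have
$$\max_l\langle\hat a_l,A_i\rangle^2\le2\|APe_i\|^2+2\max_l\langle\hat a_l,A(I-P)e_i\rangle^2 .$$
The conditional expectation of the right side is at most $2P_{ii}+O(\Lambda/n)$. Average over $i$ and use $\operatorname{tr}P\le p$. ∎

**The window around $\sqrt n$.** Lemma 4 also applies between the two cases of Theorem 1. For an upper bound, put $F=\lceil\Lambda^{12}\rceil$ and add to the data $(F-1)m$ synthetic Gaussian atoms with independent coefficients. This gives an instance with parameters $(n,Fm,Fk)$ in the second case. Recover its rows and remove the synthetic ones. Both bounds are $m/\sqrt n$ up to polylogarithmic factors.

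## Appendix C: Proofs of Lemmas

**Proof of Lemma 1.** Condition on supports of size at most $2k$. Then $x_j^\top(A^\top A-I)x_{j'}$ is a quadratic form in independent, bounded, centered variables. Its mean and the Frobenius norm of its matrix are $O(\mu k/\sqrt n)$. By Hanson–Wright, it is $O(\mu k\Lambda/\sqrt n)$ with probability $1-m^{-4}$.

In particular, $\|Ax_j\|^2=O(k)$. Gaussian and chi-square tails bound the noise terms by $O((\nu+\sqrt{\nu k})\sqrt{\Lambda/n})=O(\eta)$ with the same probability. Take a union bound over $j,j'$. ∎

**Proof of Lemma 2.** (i) Condition on row $i$ and column $j$, with $|V_i|\le C\Lambda$ and $|S_j|\le2k$. The count is binomial with mean $O(q\Lambda)=O(\sqrt q)$. It reaches $r$ with probability at most $(C\sqrt q)^r\le q^{r/3}\le m^{-4}$. Take a union bound.

(ii) Fix $R$ samples, and let $t_i$ be the number that use atom $i$. The $t_i$ are independent. Put
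$$\Phi=\sum_i\binom{t_i}2\mathbf 1\{t_i\le2r\},\qquad\lambda=\frac{\log m}{10r}.$$
A violating set has $\Phi\ge\frac12\binom R2$.

We have $\lambda\to\infty$, $qe^\lambda\to0$ and $R\theta\le m^{-1/2}$. Also $e^{\lambda\binom t2}\le m^{t/10}$ for $t\le2r$. Therefore
$$\log\mathbf Ee^{\lambda\Phi}\le m\sum_{t=2}^{2r}\binom Rt\theta^te^{\lambda\binom t2}\le\binom R2qe^\lambda+\sum_{t\ge3}m^{1-0.4t}=o(R^2).$$
A violation thus has probability at most $e^{-\lambda R^2/5}=m^{-2R}$. There are at most $m^R$ sets. ∎

**Proof of Lemma 3.** Since $R=o(d)$,
$$\pi:=\Pr[\mathrm{Bin}(p-2,\theta)\le R]\le e^{-(1-o(1))d}=k^{-\alpha+o(1)}.$$
The rows of $X$ are independent. The expected number of cycles through $\ell$ rare atoms and $\ell$ samples is therefore at most
$$(pm\theta^2\pi)^\ell=(dk\pi)^\ell\le (k^{1-\alpha+o(1)})^\ell.$$
The sum over $\ell\ge2$ tends to zero. ∎

**Proof of Lemma 4.** The *type* of a row is the row up to sign. Exact recovery means finding the number $N_t$ of rows of each type $t$. These counts are multinomial, with cell probabilities
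$$w_0=(1-\theta)^p,\qquad w_t=2(\theta/2)^{|t|}(1-\theta)^{p-|t|}\quad(t\neq0).$$
For any three samples, labelled $1,2,3$, the following exchange of four rows preserves $\Sigma$:
$$\{e_1+e_2,\ e_1+e_3,\ e_2+e_3,\ 0\}\ \longleftrightarrow\ \{e_1+e_2+e_3,\ e_1,\ e_2,\ e_3\}.$$
A forward exchange multiplies the probability of the count vector by
$$\frac{2N_0N_{12}N_{13}N_{23}}{(N_{123}+1)(N_1+1)(N_2+1)(N_3+1)},$$
where $N_{12}$ is the count of $e_1+e_2$, and so on.

Since $w_0\asymp k^{-\alpha}$, w.h.p. $N_0\asymp mk^{-\alpha}$ and every singleton count is of order $k^{1-\alpha}$. For $|t|\ge2$ we have $mw_t\le k^{-\alpha/2}$, so
$$\sum_{|t|\ge2}\Pr[N_t\ge h]\le\sum_{|t|\ge2}(mw_t)^h\le mk^{-\alpha(h-1)/2}.$$
Taking $h$ to be a large constant shows that all these counts are $O(1)$ w.h.p. Every available forward exchange thus changes the probability by a factor of order $\kappa=mk^{2\alpha-3}$. Every available backward exchange changes it by a factor of order $1/\kappa$.

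W.h.p. the number of available exchanges tends to infinity in both directions.

- **Forward.** The types $e_j+e_{j'}$ that occur form a graph on $p$ vertices. It has order $md^2k^{-\alpha}=p\,dk^{1-\alpha}\gg p$ edges, and it is uniform given their number. Its triangle count therefore tends to infinity in probability.
- **Backward.** Order $md^3k^{-\alpha}$ distinct types $e_j+e_{j'}+e_{j''}$ occur, and so do all singleton types.

Distinct triples give distinct count vectors, and $\max(\kappa,1/\kappa)\ge1$. So, outside a set of count vectors of total probability $o(1)$, every count vector has posterior probability $o(1)$ given its Gram matrix. Every estimator therefore succeeds with probability $o(1)$. ∎

**Proof of Lemma 5.** The first two bounds follow from (2) and binomial tails, with means $d$ and $d\theta$.

For the third, apply matrix Chernoff to $\sum_i\chi_i\chi_i^\top\mathbf 1\{|\chi_i|\le2d\}$. This equals $\Sigma$ w.o.p., and by symmetry its mean is $(1-n^{-\omega(1)})kI$. The failure probability is at most $2p\exp(-c\Lambda^{-6}k/d)\le2pe^{-c\Lambda^3}$.

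Finally, let $j\ne j'$. W.o.p., Bernstein gives $|\Sigma_{jj'}|=O(\Lambda k/\sqrt m+\Lambda^2)$, and the Wishart bound gives $|W_{jj'}|=O(\Lambda k/\sqrt n)$. Both are $O(\sqrt{d\Lambda})$ because $k^2/n=d/s$. ∎

The proof of Lemma 6 uses two claims, proved in Appendix D. Put $h=\sqrt d/\Lambda$. For a symmetric matrix $K$ with zero diagonal and an index $i_0$, define
$$D(K)=\langle K,W\rangle+\sum_{i\ne i_0}\min(\chi_i^\top K\chi_i,\ h^2).$$
We allow $i_0=0$, meaning that no row is excluded.

**Claim 1.** *Condition on $\chi_{i_0}$ and fix $K$ with $\|K\|_F\le8d$. Let $0<\beta=O(1)$ and $t>0$. The probability that $\|\Sigma\|\le(1+\Lambda^{-3})k$ and*
$$D(K)>(1+o(1))\beta\sigma\|K\|_F^2+\frac{td}{\beta s}$$
*is at most $e^{-t}$.*

**Claim 2.** *W.h.p. the following holds for all $v\in\{0,\pm1,\pm2\}^p$ with $|v|\le2d$. The rows with $h<|\langle\chi_i,v\rangle|\le d/\Lambda^2$ contribute $o(d|v|)$ to*
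$$H(v)=\sum_i\langle\chi_i,v\rangle^2\,\mathbf 1\{|\langle\chi_i,v\rangle|>h\},$$
*and $H(v)\le\|v\|_1\max_i|\langle\chi_i,v\rangle|+o(d|v|)$.*

**Proof of Lemma 6.** We first check that
$$4\sigma L/s\le0.41. \tag{3}$$
The left side is at most $2\sigma L/(\sqrt{b+L}+\sqrt b)^2$. If $m\ge10n$, then $b\ge L$ bounds it by $2.2/(\sqrt2+1)^2<0.41$. Otherwise $k^2\ge m$, so $b\ge2L$, and the bound is $4/(\sqrt3+\sqrt2)^2<0.41$.

*The true rows belong to $\mathcal V$.* Apply Claim 1 with $K=-(\chi_{i_0}\chi_{i_0}^\top)^\circ$, $\beta=\Lambda^{-1/2}$ and $t=d$. No truncation occurs, since $\chi_i^\top K\chi_i\le|V_i\cap V_{i_0}|\le h^2$. Thus, w.h.p. for every $i_0$,
$$Q(\chi_{i_0})=|\chi_{i_0}|^2-|\chi_{i_0}|-D(K)\ge(1-O(\Lambda^{-1/2}))d^2 .$$

*Every member of $\mathcal V$ is close to a row.* Let $v\in\mathcal V$. Choose the signed row $\pm\chi_{i_0}$ that agrees with $v$ in the most nonzero positions. Let $w$ be the restriction of $v$ to those positions, and put $\ell=|v|-|w|$. Then $|\langle\chi_i,v\rangle|\le|w|$ for every $i$.

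Set $K_1=(ww^\top)^\circ$ and $K_2=(vv^\top-ww^\top)^\circ$, so that $Q(v)=\langle K_1+K_2,G\rangle$. For every row,
$$\chi_i^\top K_1\chi_i\le\langle\chi_i,w\rangle^2,\qquad\chi_i^\top K_2\chi_i\le\langle\chi_i,v\rangle^2.$$
For $i\ne i_0$, Lemma 5 gives $|\langle\chi_i,w\rangle|\le d/\Lambda^2$. By Claim 2, truncation in $D(K_1)$ therefore loses $o(d^2)$. Truncation in $D(K_2)$ and the omission of row $i_0$ together lose at most $H(v)+h^2$. Hence
$$Q(v)\le D(K_1)+D(K_2)+|w||v|+o(d^2). \tag{4}$$

We bound the two $D$ terms by union bounds, conditioning on each possible $\chi_{i_0}$.

- There are $e^{O(d)}$ choices of $(i_0,w)$. Claim 1 with $\beta=\Lambda^{-1/2}$ and $t=Cd$ gives $D(K_1)\le o(d^2)$ for all of them.
- For each $\ell$, there are at most $e^{O(d)}\binom p\ell\le e^{\ell L+O(d)}$ choices of $(i_0,w,v)$. Also $\|K_2\|_F^2\le|v|^2-|w|^2\le(2+o(1))d\ell$. Claim 1 with $\beta=1/(4\sigma)$ and $t=\ell L+Cd$, together with (3), gives $D(K_2)\le0.91\,d\ell+o(d^2)$.

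Substitute these bounds into (4) and use $|v|\le(1+o(1))d$. This gives
$$Q(v)\le d^2-0.09\,d\,(d-|w|)+o(d^2).$$
Since $v\in\mathcal V$, we get $|w|=(1-o(1))d$, as required.

*The bound on $Q(u)$.* There are at most $(4p)^\ell$ vectors $u$ with $|u|=\ell$. Apply Claim 1 with $i_0=0$, $K=(uu^\top)^\circ$ and $t=2\ell\log(4p)$. With Claim 2, it gives
$$Q(u)\le D(K)+H(u)\le(33\beta+4)\ell^2+(C/\beta+o(1))d\ell .$$
Choose $\beta$ to be a sufficiently large constant. ∎

The proof of Lemma 7 uses a third claim.

**Claim 3.** *Let $e\in\mathbb R^m$ and $f\in\mathbb R^p$ be nonzero vectors with $O(1)$ nonzero entries, of magnitudes in $[1/3,1]$. Let the event $\mathcal F$ depend only on the columns of $X$ indexed by $\operatorname{supp}f$. For $t\asymp1$,*
$$\Pr[\mathcal F,\ e^\top(T-X)f\ge t]\le\Pr[\mathcal F]\exp\Big(-\frac{(1-o(1))st^2}{2\sigma\|e\|^2\|f\|^2}\Big)+n^{-\omega(1)} .$$
*The same bound holds for $e^\top Zf$, with $1$ in place of $\sigma$.*

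**Proof of Lemma 7.** By (2),
$$s\tau^2/2=(\alpha+o(1))a,\qquad s(1-\tau)^2/2=(\alpha+o(1))b.$$
By Claim 3, the expected number of entries violating the bound on $Z$ is at most
$$2pm\,e^{-(1+\delta)a}+2pk\,e^{-(1+\delta)b}+o(1)=o(1).$$
Claim 3 with a large constant $t$ gives $\max|T_{ij}|\le C$.

Now fix $r_0$ entries in one row or one column. Prescribe which are zero in $X$, and prescribe the signs of their deviations $T_{ij}-X_{ij}$. Apply Claim 3 with the correspondingly signed weights $\tau_{ij}$ and with $t=(1-\delta)\sum\tau_{ij}^2$. Sum over the prescriptions and use $\sigma\le2$. Up to $n^{-\omega(1)}$, all $r_0$ entries are bad with probability at most
$$\big(2e^{-(1+\delta)a/2}+2\theta e^{-(1+\delta)b/2}\big)^{r_0}\le\Big(\frac{4n^{-\delta/2}}{\sqrt{pm}}\Big)^{r_0}.$$

Since $p\le m$, a given row has $r_0$ bad entries with probability at most $(4n^{-\delta/2})^{r_0}+n^{-\omega(1)}$. A column with $r_1$ bad entries contains at least $(m/p)^{r_0/2}$ bad sets of size $r_0$. Markov's inequality thus gives the same bound for a column. Choose $r_0$ large enough for a union bound over all rows and columns. ∎

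**Proof of Lemma 8.** Fix a possible support $\Omega$ of $U$, of size $\ell\ge1$. An *incidence* is a triple $(i,j,j')$ with $(i,j)\in\Omega$, $(i,j')\notin\Omega$ and $X_{ij'}\ne0$. It *lands* on the pair $\{j,j'\}$. A pair is *spoiled* if some row of $\Omega$ contains both of its positions. An incidence is *clean* if it is the only one landing on an unspoiled pair. In that case $|\Delta_{jj'}|=|U_{ij}|$.

By Lemma 5, each element of $\Omega$ has $(1+o(1))d$ incidences. It suffices to show that only $o(\ell d)$ incidences are not clean.

Reveal the entries $X_{ij'}$ outside $\Omega$ one at a time. Call the next entry *dangerous* if, for some $(i,j)\in\Omega$, the pair $\{j,j'\}$ is spoiled or already carries an incidence.

On the event of Lemma 5, we count the spoiled or occupied pairs containing a given $j$. There are $O(r_1)$ spoiled pairs, $O(r_1d)$ incidences with second coordinate $j$, and $O(k)$ incidences with third coordinate $j$. So at most $M=C\ell(r_1d+k)$ entries are dangerous.

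Among the first $M$ dangerous entries, the number of nonzeros is dominated by $\mathrm{Bin}(M,\theta)$. Its mean is $O(\ell d/\Lambda)$, because $r_1\theta=O(\sqrt\theta)$ and $k\theta\le d/s$. It therefore exceeds $\ell d/\sqrt\Lambda$ with probability at most $e^{-\ell d/\sqrt\Lambda}$. This permits a union bound over all $\ell$ and the at most $(pm)^\ell$ supports.

A nonzero entry creates at most $2r_0$ incidences, on distinct pairs. An unclean incidence either comes from a dangerous entry, or is the first on a pair that such an entry later hits. So at most $4r_0\ell d/\sqrt\Lambda$ incidences are unclean. ∎

**Proof of Lemma 9.** Fix a set $J$ of $\lceil p/\Lambda\rceil$ columns. Let $P_j$ project onto the span of all columns of $X$ except $x_j$, and let $P_J$ project onto the span of those outside $J$. Put $\rho_j=(I-P_j)x_j$.

W.o.p. each row has $o(d)$ nonzeros in $J$. A projector onto the columns of a submatrix $M$ equals $M(M^\top M)^{-1}M^\top$. Lemma 5 therefore gives, for $P=P_j$ or $P=P_J$,
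$$P_{ii'}=\tfrac dk\big(\mathbf 1\{i=i'\}+o(1)\big),\qquad\langle\rho_j,\rho_{j'}\rangle=k\big(\mathbf 1\{j=j'\}+o(1)\big). \tag{5}$$
The second relation uses $\|P_jx_j\|^2\le2\|\Sigma-kI\|^2/k=o(k)$. Since $x_j$ is independent of $P_j$ and $\|P_je_i\|^2=O(\Lambda^{-9})$, Hoeffding's inequality also gives $\|\rho_j\|_\infty\le2$ w.o.p. Condition on such an $X$.

*The likelihood ratio.* The law of the other samples does not involve $x_j$, and they determine $AP_j$. Given them,
$$y_j\sim N\big(AP_jx_j,\ \|\rho_j\|^2I/n\big).$$
Adding $u\in\{\pm1\}$ to $X_{ij}$ shifts the mean by $uAP_je_i$. It multiplies the variance by $1+\epsilon$, where $|\epsilon|=O(1/k)$. With $\xi_j=A\rho_j$, the log-likelihood ratio is
$$\frac n2\Big[\frac{\epsilon}{1+\epsilon}\frac{\|\xi_j\|^2}{\|\rho_j\|^2}-\log(1+\epsilon)\Big]+\frac{n\big(u\langle\xi_j,AP_je_i\rangle-\frac12\|AP_je_i\|^2\big)}{(1+\epsilon)\|\rho_j\|^2}.$$
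W.o.p. the first term is $O(\sqrt n\Lambda/k+n/k^2)=o(1)$, and $\|AP_je_i\|^2=(1+o(1))d/k$.

For $j\in J$, define $\Gamma_{ij}=\frac nk\langle\xi_j,AP_Je_i\rangle$. Given $\xi_j$, the remainder $\frac nk\langle\xi_j,A(P_j-P_J)e_i\rangle$ is a centered Gaussian. Its variance is $o(s)$ by (5), so w.h.p. it is uniformly $o(\Lambda)$. Similarly, $\max|\Gamma_{ij}|=O(\Lambda)$. The log-likelihood ratio is therefore
$$u\Gamma_{ij}-s/2+o(\Lambda).$$

*The best change.* The vectors $(\xi_j)_{j\in J}$ are functions of $A(I-P_J)$, which is independent of $AP_J$. Given these vectors, $\Gamma$ is a centered Gaussian array. W.o.p. its covariance is
$$\frac n{k^2}\langle\xi_j,\xi_{j'}\rangle(P_J)_{ii'}=s\big(\mathbf 1\{(i,j)=(i',j')\}+o(1)\big).$$

The columns in $J$ contain $e^{a+o(\Lambda)}$ zeros and $e^{b+o(\Lambda)}$ nonzeros. Take $u=1$ at zeros and $u=-X_{ij}$ at nonzeros. The log-prior changes by $-L+O(1)$ and $L+O(1)$, respectively. By the result on Gaussian maxima, the best insertion and the best deletion have log-posterior ratios
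$$\sqrt{2sa}-\frac s2-L+o(\Lambda)\qquad\text{and}\qquad\sqrt{2sb}-\frac s2+L+o(\Lambda).$$
By (2), their sum is $(\alpha^{-1/2}-1+o(1))s>0$. So one of them is positive. ∎

## Appendix D: Proofs of Intermediate Results

**Proof of Claim 1.** Put $\lambda=\beta s/d$. Given $X$, we have $\langle K,W\rangle=\operatorname{tr}M(A^\top A-I)$ with $M=XKX^\top$. On the stated event for $\Sigma$,
$$\|M\|_F\le(1+o(1))k\|K\|_F,\qquad\lambda\|M\|=O(\Lambda k)=o(n).$$
The Wishart bound gives a conditional log-moment-generating function of at most $(1+o(1))\lambda^2\|K\|_F^2k^2/n$.

The variables $\zeta_i=\chi_i^\top K\chi_i$, for $i\ne i_0$, are independent and centered, with second moment $2\theta^2\|K\|_F^2$. Use $e^z\le1+z+\frac12z^2e^{\max(z,0)}$ and $\lambda h^2=o(1)$. They give
$$\sum_{i\neq i_0}\log\mathbf Ee^{\lambda\min(\zeta_i,h^2)}\le(1+o(1))\lambda^2\|K\|_F^2k^2/m .$$
Integrate first over $A$ and then over $X$. Since $k^2/n+k^2/m=\sigma d/s$, Markov's inequality gives the claim. ∎

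**Proof of Claim 2.** Let $|v|=\ell\ge1$. A signed sum of $l\le\ell$ of the numbers $\langle\chi_i,v\rangle$ is a sum of independent centered terms bounded by $2$, with variance at most $4l\ell\theta$. There are $e^{O(\ell\Lambda)}$ choices of $v$, rows and signs. By Bernstein and a union bound, the $l$-th largest magnitude $z_l$ satisfies
$$z_l\le C\ell\big(\sqrt{\theta\Lambda/l}+\Lambda/l\big),\qquad l\le\ell .$$
In particular $z_\ell<h$, by (2). The rows with magnitudes in $(h,d/\Lambda^2]$ therefore contribute at most
$$\sum_{l\le\ell}\min(z_l,d/\Lambda^2)^2\le C\ell^2\theta\Lambda^2+C\ell d/\Lambda=o(\ell d).$$

Only $O(\Lambda^3)$ rows have magnitude above $d/\Lambda^2$. By Lemma 5, their pairwise support overlaps total $O(d\Lambda^{-4})$. Their magnitudes thus sum to at most $\|v\|_1+o(d)$. Multiply by the largest magnitude, which is at most $2\ell$, to obtain the bound on $H(v)$. ∎

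**Proof of Claim 3.** Put $J=\operatorname{supp}f$ and $\bar x=Xf$. By Lemma 5, terms involving two columns in $J$ contribute $o(1)$ w.o.p. Up to these terms, both $e^\top Tf$ and $e^\top Zf$ have the form
$$\frac1d\sum_{j\notin J}\langle e,x_j\rangle\langle g,x_j\rangle .$$
Here $g=\bar x+g_0$ for $T$ and $g=g_0$ for $Z$, where $g_0=(A^\top A-I)\bar x$.

Given $\bar x$ and $A\bar x$, the component of $g_0$ along $\bar x$ is $(\|A\bar x\|^2/\|\bar x\|^2-1)\bar x$. Its component in $\bar x^\perp$ is an isotropic Gaussian with variance $\|A\bar x\|^2/n$. W.o.p. $\|\bar x\|^2=(1+o(1))k\|f\|^2$. Hence, w.o.p., $\|g_0\|_\infty=o(1)$ and
$$\theta\|g_0\|^2=(1+o(1))\frac ds\|f\|^2,\qquad\theta\|\bar x+g_0\|^2=(1+o(1))\frac{\sigma d}s\|f\|^2 .$$

Condition on $A$ and the columns in $J$ with these properties. This fixes $g$ and $\mathcal F$, and the summands are i.i.d. Their mean is $\theta\langle e,g\rangle$, and their second moment is $\theta^2\|e\|^2\|g\|^2+O(\theta)$.

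For $T$, the normalized sum thus has mean $e^\top Xf+o(1)$ and variance at most $(1+o(1))\sigma\|e\|^2\|f\|^2/s$. For $Z$, the mean is $o(1)$ and the factor $\sigma$ is absent.

By Bernstein, each summand is $O(\sqrt{d\Lambda})$ w.o.p. Each is also polynomially bounded, so truncating at that level changes its mean by $n^{-\omega(1)}$. Since $\sqrt{d\Lambda}/d=o(1/s)$, Bernstein's inequality for the truncated sum gives the stated exponent. ∎

## Appendix E: Standard Results

**Bernstein.** If independent centered variables are bounded by $B$ and have total variance $v$, their sum exceeds $t$ with probability at most $\exp(-t^2/(2v+2Bt/3))$.

**Binomial tails.** For a binomial variable with mean $\lambda$, the quantity $e^{-\lambda}(e\lambda/t)^t$ bounds the upper tail at $t\ge\lambda$ and the lower tail at $t\le\lambda$. The upper tail at a positive integer $t$ is also at most $\lambda^t$.

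**Hanson–Wright** (Rudelson and Vershynin, 2013). Let $t\ge1$. A quadratic form with matrix $M$ in independent, bounded, centered variables is within $O(t\|M\|_F)$ of its mean with probability at least $1-2e^{-t}$.

**Wishart bound.** Under A.4, for symmetric $M$ with $2|\lambda|\|M\|<n$,
$$\log\mathbf Ee^{\lambda\operatorname{tr}M(A^\top A-I)}\le\frac{\lambda^2\|M\|_F^2}{n-2|\lambda|\|M\|}.$$
This follows by diagonalizing $M$ and using the chi-square moment generating function.

**Matrix Chernoff** (Tropp, 2015). Suppose a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $B$, has mean $\kappa I$. For $0<\epsilon\le1$, it deviates from its mean by more than $\epsilon\kappa$ with probability at most $2p\,e^{-\epsilon^2\kappa/(3B)}$.

**Gaussian maxima.** Suppose $N\to\infty$ centered, jointly Gaussian variables have variances $(1+o(1))s$ and covariances $o(s)$, uniformly. Then their maximum is $(1+o(1))\sqrt{2s\log N}$ w.h.p. This follows from the Sudakov–Fernique inequality, Gaussian concentration and a union bound.
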